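\documentclass{article}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}
\usepackage[utf8]{inputenc}
\usepackage{enumitem}
\usepackage{fullpage}
\usepackage{amsmath, amsfonts, amsthm, amssymb}
\usepackage{braket}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ov}{\operatorname{ov}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\id}{\mathbb{I}}
\newcommand{\proj}[1]{\ket{#1}\!\bra{#1}}

\title{Measurement incompatibility and the copy cost\\ of measure-first protocols}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

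\begin{abstract}
A measure-first protocol turns copies of a quantum data point into a classical record before it knows which measurement it will have to reproduce.
Gyurik, Molteni and Dunjko found a sampling task on which all efficient protocols of this kind fail, although a protocol that measures after training succeeds.
We ask which measurements cause such a failure, and how many copies are needed to overcome it.
Fix any finite set $\M$ of measurements on one qudit. The task is to sample the outcomes of a product of $n$ measurements from $\M$, together with the value of an $O(n)$-qubit index register.
We prove that the worst-case number of copies needed by measure-first protocols, with arbitrary collective measurements and unlimited computation, is exactly $2^{nR(\M)+o(n)}$, where $R(\M)$ is given by a formula on a single qudit.
The rate is positive if and only if $\M$ is not jointly measurable, so every incompatible set of measurements gives an exponential separation.
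An exponential separation also holds without the index register, even for separable data in which every qudit is depolarized at any fixed rate below one.
If quantum-secure pseudorandom functions exist, the indexed task stays hard for polynomial-time measure-first protocols on efficiently preparable data.
Finally, for an arbitrary finite class of measurements with a sufficiently large index register, we show that a single-copy quantity determines the number of copies, up to polynomial overhead and a constant factor in the error.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Quantum data is hard to store, so it is tempting to measure it on arrival and to do all learning on the classical record.
Classical shadows~\cite{huang:shadows} and shadow tomography~\cite{aaronson:shadow} show that little is lost in this way when the aim is to predict expectation values.
Gyurik, Molteni and Dunjko~\cite{gyurik} asked whether such ``measure-first'' protocols can always replace ``fully-quantum'' protocols, which choose their measurement after training.
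They showed that the answer is no when the labels are samples from a measurement with many outcomes.
Their example uses highly entangled states and one particular communication problem, and it leaves the general question open.
\textit{Which measurements can be learned by measuring first, and how many copies of each data point does it take?}

In this paper we answer this question in terms of measurement incompatibility.
A set of measurements is \emph{jointly measurable} if all its members can be obtained by classical post-processing of one measurement, and it is \emph{incompatible} otherwise.
Incompatibility obviously obstructs measuring first when there is a single copy.
With many copies this is far from obvious, since shadow tomography handles exponentially many incompatible two-outcome measurements with polynomially many copies.
We show that any amount of incompatibility, repeated on $n$ sites, forces an exponential number of copies.
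When the label includes the value of an index register, we determine the exponent exactly.

\subsection{Overview of the learning setting and main results}

We use the supervised setting of~\cite{gyurik}.
A data point consists of $\ell$ copies of a state $\rho$, and its label is an outcome of an unknown measurement $\Lambda_x$ on $\rho$.
Given a new state, the trained protocol must sample from the correct outcome distribution.

In our problem, $\rho$ lives on an index register and on $n$ qudits, which we call sites.
The measurement $\Lambda_x$ reads the index in the computational basis and applies to site $j$ the $x_j$-th member of a fixed set $\M$.
The \emph{error} of a protocol is the total variation distance between its output distribution and the correct one, and its \emph{overlap} is one minus the error.

\begin{theorem}
\textnormal{(Informal)}
Let $\M$ be any finite set of measurements on one qudit, and consider the indexed problem above.
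A fully-quantum protocol solves it without error from one copy.
For measure-first protocols with unlimited computation there is a rate $R(\M)$, given by Eq.~\eqref{eq:rate}, with the following properties.
\begin{enumerate}[label=(\roman*)]
\item If $r>R(\M)$, then $2^{rn}$ copies give exponentially small error for every state and every $x$.
\item If $r<R(\M)$, then there is a distribution over pure states, independent of $x$, on which every protocol with $2^{rn}$ copies has exponentially small average overlap for some $x$.
\item $R(\M)=0$ if and only if $\M$ is jointly measurable, and then one copy suffices.
\end{enumerate}
\end{theorem}

For the three Pauli measurements the threshold is $3^{n+o(n)}$ copies.
Thus no collective measurement improves on the exponent of the naive strategy, which spends one copy on every possible $x$.
For the $Z$ and $X$ measurements with visibility $\eta\geq 1/\sqrt2$, the rate is
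\begin{equation}
\label{eq:xz}
F(\eta)=1-h_2\!\left(\frac{1+\sqrt{2\eta^2-1}}{2}\right),
\end{equation}
where $h_2$ is the binary entropy. For instance, a readout error of $5\%$ leaves a rate of about $0.51$.
In both examples the same exponent is needed for separable data whose sites are depolarized at any fixed rate below one, as long as the classical index is kept intact.

We prove three further results.
Without the index register, the dichotomy between one copy and exponentially many still holds (Corollary~\ref{cor:noindex}).
Assuming quantum-secure pseudorandom functions, the indexed problem is hard for polynomial-time measure-first protocols on data that can be prepared without entangling gates (Theorem~\ref{thm:efficient}).
For arbitrary finite classes with a large enough index register, the number of copies is governed, up to polynomial overhead, by the detection efficiency at which the class becomes approximately jointly measurable (Theorem~\ref{thm:general}).

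\subsection{Related work}

In~\cite{gyurik}, the authors derive their separation from the Hidden Matching problem~\cite{bar:hm, aaronson:coin}.
The obstruction there is that the state has no short classical description, even for a party who knows it.
The same is true of the separations in~\cite{montanaro, anselm}, which reach the maximal gap of $n$ qubits against $\Omega(2^n)$ bits.
Our results cannot be obtained from such bounds, because a party who knows one of our hard states can answer every $x$ with a single message of $O(n)$ bits.
What we show is that no useful record, however long, can be \emph{extracted} from too few copies.

In~\cite{danaci}, the authors study the task of~\cite{gyurik} under noise, and compare the fully-quantum protocol numerically with several single-copy measure-first strategies.
At a fixed depolarizing rate their fully-quantum signal decays exponentially in $n$.
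Our separation persists as $n\to\infty$ and holds against all measure-first strategies.
The two comparisons are not identical, since our target is the outcome distribution on the noisy state itself.

In~\cite{gong}, shadow tomography is extended to measurements with many outcomes, at a cost linear in the number of outcomes.
This is optimal for writing down the distribution, but says little about sampling from it, which takes one copy when the measurements are compatible.

Regarding incompatibility, in~\cite{guerini} it is observed that exact sampling from a classical record of \emph{one} copy amounts to joint measurability.
Every incompatible set gives some advantage in a single-copy discrimination game~\cite{carmeli:witness, skrzypczyk:all}, and our Lemma~\ref{lem:witness} is an entropic version of the witnesses used there.
Joint measurability on several copies was introduced in~\cite{carmeli:collective}.
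In~\cite{goldar}, incompatibility is identified as the source of a gap between adaptive and nonadaptive measurements for a particular family of states.
We are not aware of an earlier exponential lower bound on copies that covers every incompatible set, or of a formula for its exponent.

Finally, several of our tools come from elsewhere.
Simulation by discarding runs is the detection loophole, which is studied for joint measurability in~\cite{skrzypczyk:loss} and for parallel Bell tests in~\cite{miklin}.
Our rate resembles the mutual-information measure of measurement dependence in~\cite{barrett}, and conditioning on earlier sites is a standard step in converse proofs such as Wyner's~\cite{wyner}.
Our data generalizes conjugate coding~\cite{wiesner}, and random phases are used to pass from mixed to pure states as in~\cite{ji, brakerski, cakan}.

\section{Main results}
\label{sec:main}

Section~\ref{subsec:models} defines the learning problem, the two protocols and the rate, and Section~\ref{subsec:fq} treats fully-quantum protocols.
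The lower and upper bounds for measure-first protocols are proved in Sections~\ref{subsec:lower} and~\ref{subsec:upper}.
We turn to efficiently preparable data in Section~\ref{subsec:efficient} and to arbitrary concept classes in Section~\ref{subsec:general}.

\subsection{The learning problem, the learning models and the rate}
\label{subsec:models}

\begin{definition}[Notation]
\hspace{0pt}
\begin{itemize}
\item We write $\log$ for the base-two logarithm and $D(\cdot\|\cdot)$ for the relative entropy in bits.
\item Measurements are POVMs with finitely many outcomes, and $\Lambda(\rho)$ is the outcome distribution of $\Lambda$ on $\rho$. An \emph{effect} is an operator $T$ with $0\leq T\leq\id$.
\item $\M=\{E^1,\dots,E^k\}$ is a set of $k\geq2$ distinct measurements $E^a=\{E^a_z\}_{z\in\mathcal Z}$ on $\mathbb C^d$.
\item Constants may depend on $\M$ and on other single-site data, but not on $n$.
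\end{itemize}
\end{definition}

\begin{definition}[Concept class]
Let $N=2^{\lceil 3n\log k\rceil}$. For $x\in[k]^n$, let $\Lambda_x$ be the measurement on $\mathbb C^N\otimes(\mathbb C^d)^{\otimes n}$ with effects
\[
\proj{i}\otimes E^{x_1}_{z_1}\otimes\dots\otimes E^{x_n}_{z_n},\qquad (i,z)\in[N]\times\mathcal Z^n .
\]
Our concept class is $\C_n=\{\Lambda_x\}_{x\in[k]^n}$. We write $\C_n^0$ for the same class without the index register.
\end{definition}

A training example is $(\rho^{\otimes\ell},(x,y))$, where $\rho$ is drawn from a distribution $\D$ and $y\sim\Lambda_x(\rho)$.
Including $x$ in the label is the convention of~\cite{gyurik}, and it only strengthens our lower bounds.

\begin{definition}[Protocols]
A \emph{fully-quantum protocol} maps training examples to a classical description of a measurement, which is then applied to the copies of the test state.
A \emph{measure-first protocol} first applies a fixed measurement $M$ to the $\ell$ copies in every data point, including the test point, and obtains a classical record $\hat\rho$.
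Training and prediction use only the records and the labels.
The measurement $M$ may be collective and may depend on the class and on $\D$, but not on $x$.
\end{definition}

Except in Section~\ref{subsec:efficient}, we place no limit on the running time, the number of examples or the length of the record.

\begin{definition}[Overlap and error]
Let $\widetilde\Lambda_x(\rho)$ be the output distribution of the trained protocol on the test state $\rho$, including the randomness of measuring its copies. We define
\[
\ov(x,\D)=\E\big[\,1-\|\widetilde\Lambda_x(\rho)-\Lambda_x(\rho)\|_{TV}\big],
\]
where the expectation is over the training and over $\rho\sim\D$.
A protocol has \emph{error $\epsilon$ on all states} if, given $x$, it achieves $\|\widetilde\Lambda_x(\rho)-\Lambda_x(\rho)\|_{TV}\leq\epsilon$ for every $x$ and every $\rho$.
\end{definition}

Note that $(\epsilon,\delta,p_{\mathrm{succ}})$-learnability in the sense of~\cite{gyurik} implies $\ov(x,\D)\geq\epsilon\,\delta\,p_{\mathrm{succ}}$ for all $x$.
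Our hard distributions are the following.

\begin{definition}[Data distributions]
\label{def:data}
A \emph{site ensemble} is a finite family of states $\{\sigma_s\}_{s\in S}$ that spans the Hermitian operators on $\mathbb C^d$, together with probabilities $p(s)>0$.
Its mean $\sigma=\sum_s p(s)\sigma_s$ necessarily has full rank.
For $\mathbf s\in S^n$ we write $\sigma_{\mathbf s}=\sigma_{s_1}\otimes\dots\otimes\sigma_{s_n}$.
Let $f:[N]\to S^n$ have independent values with law $p^{\otimes n}$. Then $\D_{\mathrm{mix}}$ is the law of
\[
\rho_f=\frac1N\sum_{i}\proj{i}\otimes\sigma_{f(i)} .
\]
If all $\sigma_s=\proj{\phi_s}$ are pure, let $g:[N]\to\{0,1\}$ be uniformly random. Then $\D_{\mathrm{pure}}$ is the law of
\[
\ket{\psi_{f,g}}=\frac1{\sqrt N}\sum_i(-1)^{g(i)}\ket i\ket{\phi_{f(i)}} .
\]
\end{definition}

Both states have the same outcome distribution under every $\Lambda_x$.
It can be sampled from the $O(n)$ bits $(i,f(i))$, with $i$ uniform, which is the short message mentioned in the introduction.

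To define the rate, we write all members of $\M$ in terms of one POVM, but allow them to reweight its outcomes.

\begin{definition}[Rate]
A \emph{representation} of $\M$ is a POVM $\{G_u\}$ on $\mathbb C^d$ together with weights $w_a(u,z)\geq0$ such that
\[
E^a_z=\sum_u w_a(u,z)\,G_u\qquad\text{for all }a,z .
\]
Put $w_a(u)=\sum_z w_a(u,z)$ and $C_a=\sum_u w_a(u)\log w_a(u)\,G_u$. The \emph{rate} of $\M$ is
\begin{equation}
\label{eq:rate}
R(\M)=\sup_{\sigma}\ \inf_{\text{representations}}\ \max_{a\in[k]}\ \tr(C_a\sigma),
\end{equation}
where $\sigma$ ranges over the states on $\mathbb C^d$.
For a distribution $\nu$ on $[k]$, we let $R(\sigma,\nu)$ be the infimum of $\sum_a\nu(a)\tr(C_a\sigma)$ over representations.
We call $(\sigma,\nu)$ \emph{regular} if $\sigma$ has full rank and $\nu$ has full support.
\end{definition}

Since $\{w_a(u)G_u\}_u$ is a POVM, $\tr(C_a\sigma)$ is the relative entropy between its outcome distribution and that of $\{G_u\}$. In particular $C_a\geq0$.
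Joint measurability means that there is a representation with all $w_a(u)=1$.

\begin{proposition}
\label{prop:rate}
\hspace{0pt}
\begin{enumerate}[label=(\alph*)]
\item $R(\M)$ is the supremum of $R(\sigma,\nu)$ over regular pairs, and $0\leq R(\M)\leq\log k$.
\item If $\M$ is jointly measurable, then $R(\M)=0$, and $\C_n$ and $\C_n^0$ have measure-first protocols with one copy and zero error. Otherwise $R(\sigma,\nu)>0$ for every regular pair.
\item If all effects have rank one, and no two effects of different measurements are proportional, then $R(\M)=\log k$.
\item If $E^1_\pm=(\id\pm\eta Z)/2$ and $E^2_\pm=(\id\pm\eta X)/2$ with $1/\sqrt2\leq\eta\leq1$, then $R(\M)=F(\eta)$ as in Eq.~\eqref{eq:xz}.
\end{enumerate}
In (c) and (d), the supremum in (a) is attained at the maximally mixed $\sigma$ and the uniform $\nu$.
\end{proposition}

The proof is given in Appendix~\ref{app:rate}.

\subsection{Learnability by fully-quantum protocols}
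\label{subsec:fq}

A fully-quantum protocol reads $x$ from one label and applies $\Lambda_x$ to one copy of the test state.
It makes no error and uses no entangling gates.
As in~\cite{gyurik, danaci}, one can also make the protocol infer $x$ instead of reading it.

\begin{proposition}
\label{prop:hidden}
Delete $x$ from the labels. Draw each state with probability $1/2$ from $\D_{\mathrm{mix}}$ (or from $\D_{\mathrm{pure}}$), and otherwise as $\proj1\otimes\sigma_{\mathbf s}$ with $\mathbf s\sim p^{\otimes n}$.
Then, for large $n$, single-site measurements on $O(\log n)$ examples with $\ell=1$ identify $x$ with probability at least $1-1/n$.
\end{proposition}

The proof is given in Appendix~\ref{app:hidden}.
The lower bound of the next section does not depend on how the training data is generated, so it still applies to the half of the test points that come from $\D_{\mathrm{mix}}$ or $\D_{\mathrm{pure}}$.

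\subsection{Limitations of measure-first protocols below the rate}
\label{subsec:lower}

\begin{theorem}
\label{thm:lower}
Fix a site ensemble with mean $\sigma$, a distribution $\nu$ on $[k]$ with full support, and $0\leq r<R(\sigma,\nu)$.
There is $c>0$ such that, for large $n$, every measure-first protocol for $\C_n$ with $\ell\leq2^{rn}$ copies satisfies
\[
\E_{x\sim\nu^{\otimes n}}\ \ov(x,\D_{\mathrm{mix}})\leq 2^{-cn}.
\]
If the site ensemble consists of pure states, the same holds for $\D_{\mathrm{pure}}$.
\end{theorem}

Every full-rank $\sigma$ is the mean of a pure site ensemble: take $p(s)\sigma_s=\sigma^{1/2}Q_s\sigma^{1/2}$, where $\{Q_s\}$ is an informationally complete rank-one POVM.
By Proposition~\ref{prop:rate}(a), the theorem therefore covers every $r<R(\M)$.
Moreover, the admissible $r$ depend on the ensemble only through its mean.
Depolarizing at a rate below one preserves the spanning property and fixes $\id/d$, so it does not lower the exponent in examples (c) and (d).

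We first outline the proof.
Because $N$ is large, the protocol effectively receives one copy each of $\ell$ unrelated product states.
Once it learns $x$, it may answer for whichever of them it happened to measure best.
Convex duality gives a score that true outcomes earn at a rate above $r$ per site, and we show that the best of $\ell$ attempts earns only about $\log\ell$ in total.
Entangled measurements do not help, because conditioning on earlier sites always leaves a positive operator on the next one.

\begin{lemma}[Witness]
\label{lem:witness}
Let $(\sigma,\nu)$ be regular and $r<R(\sigma,\nu)$. There are Hermitian operators $B_{a,z}$ such that
\[
\mu:=\sum_{a,z}\nu(a)\tr(E^a_zB_{a,z})>r,
\]
and such that for every nonzero $G\geq0$,
\begin{equation}
\label{eq:witness}
\sum_a\nu(a)\,2^{h(G,a)}\leq1,\qquad\text{where }h(G,a)=\max_z\frac{\tr(GB_{a,z})}{\tr(G\sigma)} .
\end{equation}
\end{lemma}

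\begin{proof}
Consider the pairs $(G,q)$ where $G\geq0$, $\tr(G\sigma)=1$, and $q$ is a distribution on $[k]\times\mathcal Z$. They form a compact set.
To such a pair assign the tuple of operators $Y(G,q)=(q(a,z)G)_{a,z}$ and the cost $D(\bar q\|\nu)$, where $\bar q$ is the marginal of $q$ on $[k]$.
Let $\varphi(Y)$ be the least average cost of a convex combination of these tuples that equals $Y$, or $+\infty$ if there is none.
The epigraph of $\varphi$ is the sum of a compact convex set and a vertical ray.
Hence $\varphi$ is convex and lower semicontinuous, and it is the supremum of its affine minorants.

Let $Y^*=(\nu(a)E^a_z)_{a,z}$, and suppose that $Y^*=\sum_u\lambda_uY(G_u,q_u)$.
Summing over $a$ and $z$ shows that $\{\lambda_uG_u\}$ is a POVM.
With the weights $w_a(u,z)=q_u(a,z)/\nu(a)$ it is a representation of $\M$, and
\[
\sum_a\nu(a)\tr(C_a\sigma)=\sum_u\lambda_uD(\bar q_u\|\nu).
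\]
Thus $\varphi(Y^*)\geq R(\sigma,\nu)>r$, and some affine minorant of $\varphi$ exceeds $r$ at $Y^*$.
All the tuples above satisfy $\sum_{a,z}\tr(Y_{a,z}\sigma)=1$.
On them we can therefore absorb the constant term and write the minorant as $\sum_{a,z}\tr(Y_{a,z}B_{a,z})$. This gives $\mu>r$.

For Eq.~\eqref{eq:witness}, normalize $G$ and call the left-hand side $\Sigma$.
Let $\bar q(a)=\nu(a)2^{h(G,a)}/\Sigma$, and let $q$ pair each $a$ with a maximizing $z$.
The minorant property gives $0\geq\sum_a\bar q(a)h(G,a)-D(\bar q\|\nu)=\log\Sigma$.
\end{proof}

Since the site ensemble spans, there are real numbers $b(s,a,z)$ with $B_{a,z}=\sum_sp(s)\,b(s,a,z)\,\sigma_s$.
Let $\beta=\max|b|$ and $\delta=(\mu-r)/3$. We call a triple $(\mathbf s,x,z)\in S^n\times[k]^n\times\mathcal Z^n$ \emph{good} if
\[
\sum_{j=1}^n b(s_j,x_j,z_j)\geq(r+2\delta)\,n .
\]

\begin{lemma}[Guessing game]
\label{lem:game}
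Under the assumptions of Theorem~\ref{thm:lower}, there is $c_0>0$ such that the following holds for large $n$ and for any number $N$ of indices.
Let $f$ be as in Definition~\ref{def:data}, and let $x\sim\nu^{\otimes n}$ be independent of $f$.
\begin{enumerate}[label=(\alph*)]
\item For a fixed $i$, let $z$ be the outcome of $E^{x_1}\otimes\dots\otimes E^{x_n}$ on $\sigma_{f(i)}$. Then $(f(i),x,z)$ is good with probability at least $1-2^{-c_0n}$.
\item Fix $I\subseteq[N]$ with $|I|\leq2^{rn}$. A player applies any measurement to $\bigotimes_{i\in I}\sigma_{f(i)}$ and keeps only the classical outcome. It then receives $x$ and outputs any $(i,z)\in[N]\times\mathcal Z^n$. Then $(f(i),x,z)$ is good with probability at most $2^{-c_0n}$.
\end{enumerate}
\end{lemma}

\begin{proof}
In (a), the terms $b(s_j,x_j,z_j)$ are independent and have mean $\mu=r+3\delta$.
By Hoeffding's inequality, the triple fails to be good with probability at most $e^{-\delta^2n/(2\beta^2)}$.

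For (b), condition on the player's outcome $\hat\rho$, and fix an index $i$.
The conditional law of $\mathbf s=f(i)$ is proportional to $p^{\otimes n}(\mathbf s)\tr(G\sigma_{\mathbf s})$ for some $G\geq0$ on $n$ sites.
Indeed, for $i\in I$ we obtain $G$ by contracting the effect of $\hat\rho$ with $\sigma^{\otimes n}$ on each of the other blocks, and for $i\notin I$ we take $G=\id$.

Now contract $G$ with $\sigma_{s_1},\dots,\sigma_{s_{j-1}}$ on the sites before $j$, and with $\sigma$ on the sites after $j$.
This leaves an operator $G_j\geq0$ on site $j$, which is almost surely nonzero.
Given $\hat\rho$ and $s_1,\dots,s_{j-1}$, the law of $s_j$ is $p(s_j)\tr(G_j\sigma_{s_j})/\tr(G_j\sigma)$. So for all fixed $a\in[k]$ and $\zeta\in\mathcal Z$,
\begin{equation}
\label{eq:conditional}
\E\big[b(s_j,a,\zeta)\mid\hat\rho,s_1,\dots,s_{j-1}\big]=\frac{\tr(G_jB_{a,\zeta})}{\tr(G_j\sigma)}\leq h(G_j,a).
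\end{equation}
Define $H_i=\sum_jh(G_j,x_j)$. We bound the probabilities of two events.

First, the $G_j$ are determined by $\hat\rho$ and $f$, and the $x_j$ are independent of these and of each other.
Eq.~\eqref{eq:witness} therefore gives $\E\,2^{H_i}\leq1$.
For $i\notin I$ every $G_j$ equals $\id$, so all these indices share the same variable $H_i$.
Markov's inequality and a union bound over $|I|+1$ variables give
\begin{equation}
\label{eq:first}
\Pr\Big[\max_{i\in[N]}H_i\geq(r+\delta)n\Big]\leq(|I|+1)\,2^{-(r+\delta)n}\leq2^{1-\delta n}.
\end{equation}

Second, condition on $\hat\rho$, on $x$ and on the output $(i,z)$.
The output is computed from $\hat\rho$, $x$ and independent randomness, so $f$ has the same law as it has given $\hat\rho$ alone.
Reveal the entries of $\mathbf s=f(i)$ one at a time.
By Eq.~\eqref{eq:conditional}, the conditional means of the terms $b(s_j,x_j,z_j)$ add up to at most $H_i$.
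The Azuma--Hoeffding inequality gives
\begin{equation}
\label{eq:second}
\Pr\Big[\sum_jb(s_j,x_j,z_j)\geq H_i+\delta n\Big]\leq e^{-\delta^2n/(2\beta^2)} .
\end{equation}
A good triple requires one of the events in Eqs.~\eqref{eq:first} and~\eqref{eq:second}, which proves (b).
\end{proof}

\begin{lemma}[Copies]
\label{lem:copies}
Let $I$ be a uniformly random $\ell$-element subset of $[N]$.
There is a channel, independent of $f$, that maps $\big(I,\bigotimes_{i\in I}\sigma_{f(i)}\big)$ to a state within trace distance $\ell/\sqrt N$ of $\rho_f^{\otimes\ell}$.
For a pure site ensemble, the same holds with $\E_g\proj{\psi_{f,g}}^{\otimes\ell}$ in place of $\rho_f^{\otimes\ell}$.
\end{lemma}

\begin{proof}
The probability that $\ell$ uniform indices contain a repetition is $\theta\leq\ell^2/(2N)$.
In the mixed case, attach each index to its block and order the blocks at random. The result is $\rho_f^{\otimes\ell}$ conditioned on distinct indices, which is at distance at most $\theta\leq\sqrt\theta$ from $\rho_f^{\otimes\ell}$.

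In the pure case, let $\ket{\Phi_I}$ be the uniform superposition of all orderings of the blocks $\ket i\ket{\phi_{f(i)}}$, $i\in I$.
Different orderings have orthogonal index registers, so $\ket{\Phi_I}$ is obtained from the input by an isometry that depends only on $I$.
The normalized projection of $\ket{\psi_{f,g}}^{\otimes\ell}$ onto distinct indices is at trace distance $\sqrt\theta$ from it, and equals
\[
\binom N\ell^{-1/2}\sum_{|I|=\ell}(-1)^{\sum_{i\in I}g(i)}\ket{\Phi_I}.
\]
Averaging over $g$ removes the cross terms and leaves $\E_I\proj{\Phi_I}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\mathcal T$ be the set of $(i,z)$ for which $(f(i),x,z)$ is good.
Any two distributions $\widetilde P$ and $P$ satisfy
\begin{equation}
\label{eq:test}
1-\|\widetilde P-P\|_{TV}\leq\widetilde P(\mathcal T)+P(\mathcal T^{c}).
\end{equation}
We apply this to $\widetilde\Lambda_x(\rho)$ and $\Lambda_x(\rho)$, and take expectations.
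The second term is at most $2^{-c_0n}$ by Lemma~\ref{lem:game}(a).

For the first term, consider the following player.
It applies the channel of Lemma~\ref{lem:copies}, followed by $M$.
After receiving $x$, it generates its own training data, trains the protocol, and outputs the prediction on its record.
Any randomness that $M$ shares between data points is included in the record.
The set $\mathcal T$ does not depend on $g$.
Lemmas~\ref{lem:game}(b) and~\ref{lem:copies} therefore bound the first term by $2^{-c_0n}+\ell/\sqrt N$.
Finally, $\ell\leq k^n$ and $N\geq k^{3n}$, so $\ell/\sqrt N\leq k^{-n/2}$.
\end{proof}

At the price of a smaller exponent, the index register can be removed.

\begin{corollary}
\label{cor:noindex}
Let $\M$ be incompatible and fix any site ensemble. There are $c>0$ and, for large $n$, a distribution $\D$ over mixtures of the product states $\sigma_{\mathbf s}$ with the following property.
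Every measure-first protocol for $\C_n^0$ with $\ell\leq2^{cn}$ satisfies $\E_x\ov(x,\D)\leq2^{-cn}$, where $x$ is uniform.
In particular, the data may be depolarized on every qudit at any fixed rate below one.
\end{corollary}

\begin{proof}
Let $\nu$ be uniform. By Proposition~\ref{prop:rate}(b) we can fix $0<r<R(\sigma,\nu)$, and we let $c_0$ be the constant of Lemma~\ref{lem:game}.
Take $N=\lceil2^{c_0n/2}\rceil$, and let $\D$ be the law of $\frac1N\sum_i\sigma_{f(i)}$, which is $\rho_f$ with the index traced out.
Apply Eq.~\eqref{eq:test} to the set $\mathcal T$ of those $z$ for which $(f(i),x,z)$ is good for some $i$.
A player who runs the protocol and guesses $i$ uniformly wins with probability at least $1/N$ whenever $z\in\mathcal T$.
The expected overlap is therefore at most $N2^{-c_0n}+\ell/\sqrt N+2^{-c_0n}$, provided that $\ell\leq2^{rn}$.
This is exponentially small if also $\ell\leq2^{c_0n/8}$.
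The last claim holds because a depolarized site ensemble is again a site ensemble.
\end{proof}

\subsection{A measure-first protocol that attains the rate}
\label{subsec:upper}

We now show that the data of the previous section is, up to subexponential factors, as hard as any data can be.

\begin{theorem}
\label{thm:upper}
For every $r>R(\M)$ there is $c>0$ such that, for large $n$, the class $\C_n$ has a measure-first protocol with at most $2^{rn}$ copies and error $2^{-cn}$ on all states.
\end{theorem}

\begin{corollary}
For every fixed $0<\epsilon<1$, the least number of copies with which a measure-first protocol for $\C_n$ has error $\epsilon$ on all states is $2^{nR(\M)+o(n)}$.
\end{corollary}

The corollary combines Theorems~\ref{thm:lower} and~\ref{thm:upper}.
The idea behind Theorem~\ref{thm:upper} is as follows.
The protocol measures each copy site by site, using representations of $\M$, and applies the weights by rejection sampling once $x$ is known.
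Which representations are cheap depends on the state, which is unknown and too large to learn.
However, it suffices to find a reference state that passes $k^n$ two-outcome tests, and shadow tomography can do that.

\begin{definition}[Simulation]
Let $\{\Gamma_x\}$ be measurements with effects $\Gamma^x_y$.
An \emph{$L$-simulation} is a POVM $\{G_t\}$ together with weights $w_x(t,y)\geq0$ such that $\sum_yw_x(t,y)\leq L$ for all $x$ and $t$.
Its error on a Hermitian operator $A$ is
\[
e_x(A)=\sum_y\Big|\tr(\Gamma^x_yA)-\sum_tw_x(t,y)\tr(G_tA)\Big| .
\]
\end{definition}

In other words, an $L$-simulation is a joint measurement with detection efficiency about $1/L$.

\begin{lemma}[Rejection sampling]
\label{lem:rejection}
Measure $\ell$ copies of $\rho$ with the POVM of an $L$-simulation.
Given these outcomes and any $x$ with $e_x(\rho)\leq1/2$, one can sample $\Gamma_x(\rho)$ with error at most $e_x(\rho)+e^{-\ell/(2L)}$.
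\end{lemma}

\begin{proof}
Go through the outcomes in order. On outcome $t$, output $y$ and stop with probability $w_x(t,y)/L$.
Put $Q(y)=\sum_tw_x(t,y)\tr(G_t\rho)$ and $\alpha=\sum_yQ(y)$, so that $|\alpha-1|\leq e_x(\rho)$.
Each step stops with probability $\alpha/L\geq1/(2L)$.
Given that some step stops, the output has law $Q/\alpha$, and $\|Q/\alpha-\Gamma_x(\rho)\|_1\leq|1-\alpha|+e_x(\rho)\leq2e_x(\rho)$.
\end{proof}

We use shadow tomography in the following form~\cite{aaronson:shadow}.
Given $K$ effects in dimension $\Delta$, a measurement on $\poly(\log K,\log\Delta,1/\gamma,\log(1/\gamma'))$ copies of $\rho$ estimates all their expectations to within $\gamma$, with probability at least $1-\gamma'$.
The next lemma combines this with the standard online learning argument of~\cite{aaronson:online}.

\begin{lemma}[Reference state]
\label{lem:reference}
Suppose that every state $\omega$ in dimension $\Delta$ is assigned effects $T^\omega_1,\dots,T^\omega_K$, and let $0<\gamma<1$.
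There is a measurement on $\poly(\log K,\log\Delta,1/\gamma)$ copies of an unknown $\rho$ that, with probability at least $1-\gamma$, outputs a description of a state $\omega$ such that $\tr\big(T^\omega_x(\rho-\omega)\big)\leq\gamma$ for all $x$.
\end{lemma}

\begin{proof}
Put $\kappa=\gamma/4$ and $A_0=0$. In round $j=0,1,\dots$, let $\omega_j=e^{A_j}/\tr e^{A_j}$.
Use fresh copies to estimate all the gaps $\tr(T^{\omega_j}_x(\rho-\omega_j))$ to within $\kappa$.
If every estimate is at most $3\kappa$, output $\omega_j$.
Otherwise let $T_j$ be an effect with a larger estimate, and put $A_{j+1}=A_j+\kappa T_j$.

Suppose that the estimates are accurate. Then any output is correct, and every $T_j$ has gap at least $2\kappa$.
The Golden--Thompson inequality and $e^{\kappa T_j}\leq(1+\kappa^2)\id+\kappa T_j$ give, after $J$ updates,
\[
\kappa\sum_{j<J}\tr(T_j\rho)\leq\ln\tr e^{A_J}\leq\ln\Delta+\kappa\sum_{j<J}\tr(T_j\omega_j)+J\kappa^2 .
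\]
Hence $J\leq\kappa^{-2}\ln\Delta$. We cap the number of rounds accordingly, and divide the failure probability $\gamma$ among them.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Write $R=R(\M)$, $\delta=(r-R)/3$ and $L=2^{(R+2\delta)n}$.
Every single-site state $\tau$ has a representation with $\max_a\tr(C_a\tau)<R+\delta$, and this representation also works in a neighbourhood of $\tau$.
By compactness, a finite list of representations serves all $\tau$.
The logarithms of the nonzero $w_a(u)$ in this list are bounded by a constant.

Let $\omega$ be a state of the index register and the $n$ sites. We define a sequential measurement.
First read the index $i$.
For $j=1,\dots,n$, let $\tau_j$ be the state that site $j$ would have, given the outcomes so far, if the input were $\omega$ (or any state, if these outcomes are impossible under $\omega$).
Measure site $j$ with a representation from the list that serves $\tau_j$, and call the outcome $u_j$.
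The transcript $t=(i,u_1,\dots,u_n)$ has the effect $G_t=\proj i\otimes G_{u_1}\otimes\dots\otimes G_{u_n}$, where each factor belongs to the representation chosen at that step.
Summing over $u_n$, then over $u_{n-1}$, and so on, we obtain
\begin{equation}
\label{eq:exact}
\sum_{u_1,\dots,u_n}\ \prod_jw_{x_j}(u_j,z_j)\ G_t=\proj i\otimes E^{x_1}_{z_1}\otimes\dots\otimes E^{x_n}_{z_n}.
\end{equation}
In particular, $\{W_x(t)G_t\}_t$ is a POVM, where $W_x(t)=\prod_jw_{x_j}(u_j)$.

Keep the weights of Eq.~\eqref{eq:exact} when $W_x(t)\leq L$, and set them to zero otherwise.
This is an $L$-simulation of $\C_n$. The removed terms are nonnegative, so for every state $\rho$,
\[
e_x(\rho)=\tr(T^\omega_x\rho),\qquad\text{where }T^\omega_x=\sum_{t:\,W_x(t)>L}W_x(t)\,G_t\ \text{ is an effect.}
\]

Now draw $t$ with probability $W_x(t)\tr(G_t\omega)$.
Given the earlier outcomes, $u_j$ equals $u$ with probability $w_{x_j}(u)\tr(G_u\tau_j)$.
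The conditional mean of $\log w_{x_j}(u_j)$ is therefore $\tr(C_{x_j}\tau_j)<R+\delta$.
By the Azuma--Hoeffding inequality there is $c_1>0$ such that
\[
\tr(T^\omega_x\omega)=\Pr\big[\log W_x(t)>(R+2\delta)n\big]\leq2^{-c_1n}\qquad\text{for all $x$ and $\omega$.}
\]

On an unknown $\rho$, the protocol first applies Lemma~\ref{lem:reference} with $K=k^n$ and $\gamma=2^{-c_2n}$.
For a small enough $c_2>0$, this takes at most $2^{\delta n}$ copies.
Except with probability $\gamma$, it yields an $\omega$ whose simulation has $e_x(\rho)\leq2^{-c_1n}+\gamma$ for all $x$.
The protocol then measures $\lceil2nL\rceil$ further copies with this simulation, and records $\omega$ and the transcripts.
By Lemma~\ref{lem:rejection}, the error is at most $2^{-c_1n}+2\gamma+e^{-n}$. For large $n$, the total number of copies is at most $2^{rn}$.
\end{proof}

\subsection{Restricting the data to efficiently preparable states}
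\label{subsec:efficient}

The states of Definition~\ref{def:data} involve random functions.
Following~\cite{gyurik}, we replace these by \emph{quantum-secure pseudorandom functions}.
These are efficiently computable keyed functions that no non-uniform polynomial-time quantum algorithm with quantum queries can distinguish from a random function, except with negligible advantage.
They exist if quantum-secure one-way functions exist~\cite{zhandry}.
We treat fixed single-site operations as elementary, since they can be compiled with exponentially small error.

Take a site ensemble with $p$ uniform and $|S|$ a power of two, and let $(f,g)$ be the output of a pseudorandom function with a random key.
We call the resulting distributions $\D^{\mathrm{pr}}_{\mathrm{mix}}$ and, for pure site ensembles, $\D^{\mathrm{pr}}_{\mathrm{pure}}$.
Both can be prepared in polynomial time.
A copy of $\rho_f$ needs no entangling gate: draw $i$, compute $f(i)$ classically, and prepare a product state.

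\begin{theorem}
\label{thm:efficient}
Assume that quantum-secure pseudorandom functions exist, and let $\M$ be incompatible.
Let $\D$ be $\D^{\mathrm{pr}}_{\mathrm{mix}}$ or $\D^{\mathrm{pr}}_{\mathrm{pure}}$.
Then for every polynomial-time measure-first protocol for $\C_n$, the average of $\ov(x,\D)$ over uniform $x$ is negligible in $n$.
\end{theorem}

The point is that the test used in Theorem~\ref{thm:lower} takes only one query to $f$, so it can be run by a distinguisher.

\begin{proof}
Let $\nu$ be uniform and fix $0<r<R(\sigma,\nu)$.
Whether a triple is good depends only on how often each value $(s_j,x_j,z_j)$ occurs.
These counts take polynomially many values, so a polynomial-size circuit decides goodness.

Consider two algorithms with oracle access to $(f,g)$. Both draw $x$ uniformly.
The first generates training data from keys of its own, trains the protocol, prepares $\ell$ copies of the test state using the oracle, and obtains a prediction $(i,z)$.
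The second prepares one copy and obtains $(i,z)$ by measuring $\Lambda_x$.
Both query $f(i)$ and accept if $(f(i),x,z)$ is good.

Suppose that the oracle is truly random. Since $\ell\leq2^{rn}$ for large $n$, Lemmas~\ref{lem:game} and~\ref{lem:copies} show that the first algorithm accepts with probability $2^{-\Omega(n)}$, and the second with probability $1-2^{-\Omega(n)}$.
Both run in polynomial time, so these probabilities change only negligibly when the oracle is pseudorandom.
The claim follows from Eq.~\eqref{eq:test}.
\end{proof}

\subsection{Arbitrary concept classes}
\label{subsec:general}

Finally, we drop the product structure.
Let $\K=\{\Gamma_x\}$ be any finite class of measurements on $n$ qubits.
Let $\K^{(m)}$ be the class obtained by adding an $m$-qubit index register, which every concept reads in the computational basis.

\begin{definition}[Single-copy cost]
Let $L_\epsilon(\K)$ be the infimum of those $L$ for which the following holds.
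For every state $\sigma$ there is an $L$-simulation of $\K$ such that $\sum_sp(s)\,e_x(\sigma_s)\leq\epsilon$ for every $x$ and every finite decomposition $\sigma=\sum_sp(s)\sigma_s$ into states.
\end{definition}

\begin{theorem}
\label{thm:general}
Let $0<\epsilon\leq1/4$.
\begin{enumerate}[label=(\alph*)]
\item If $\K^{(m)}$ has a measure-first protocol with $\ell$ copies and error $\epsilon$ on all states, and $2^m\geq\ell^2/\epsilon$, then $L_{3\epsilon}(\K)\leq\ell+1$.
\item $\K^{(m)}$ has a measure-first protocol with $\poly(L_\epsilon(\K),n,m,\log|\K|,1/\epsilon)$ copies and error $4\epsilon$ on all states.
\end{enumerate}
\end{theorem}

So, up to polynomial overhead, every such protocol can be put in the form used in Section~\ref{subsec:upper}, where collective measurements serve only to choose a single-copy measurement.
For (a), we hide one input among copies that we prepare ourselves, and the index in the output tells us whether the answer concerns that input.
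For (b), we show that one effect detects all the states on which a simulation fails for a given $x$.

\begin{proof}
(a) Fix $\sigma$. Define a measurement on one input as follows.
Draw $j\in\{0,\dots,\ell\}$ and indices $i_1,\dots,i_\ell$ uniformly.
Put the input in position $j$ and fresh copies of $\sigma$ in the other positions; for $j=0$ the input is not used.
Attach the indices, apply $M$, and record its outcome together with $j$ and the indices.
Given $x$, compute the protocol's prediction $(i,y)$.
Accept if the indices are distinct and either $j\geq1$ and $i=i_j$, or $j=0$ and $i\notin\{i_1,\dots,i_\ell\}$.
For a record $t$, let $w_x(t,y)$ be $\ell+1$ times the probability of accepting with output $y$.
This is an $(\ell+1)$-simulation.

Fix $x$ and a decomposition $\sigma=\sum_sp(s)\sigma_s$.
Let $f$ have independent values with law $p$, and run the protocol on $2^{-m}\sum_i\proj i\otimes\sigma_{f(i)}$.
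Consider the pair $(f(i),y)$.
Under the true measurement, it equals $(s,y)$ with probability $p(s)\tr(\Gamma^x_y\sigma_s)$.
Under the protocol, the probability that it equals $(s,y)$ and that the $\ell$ indices are distinct is $p(s)\sum_tw_x(t,y)\tr(G_t\sigma_s)$.
To see this, split the event according to the position, if any, in which the output index occurs, and average over the other values of $f$.
The $\ell_1$ distance between these two arrays is $\sum_sp(s)e_x(\sigma_s)$, and it is at most $2\epsilon+\ell^2/2^{m+1}\leq3\epsilon$.

(b) Put $L=L_\epsilon(\K)+1$. Given a state $\omega$ on $m+n$ qubits, read the index $i$ and apply the simulation of $\K$ for the conditional state of $\omega$ given $i$.
A decomposition of $\omega$ induces a decomposition of each conditional state.
So this $L$-simulation of $\K^{(m)}$ has average error at most $\epsilon$ on every decomposition of $\omega$.
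Note that its error $e_x$ is a seminorm, with $e_x(A)\leq(L+1)\|A\|_1$.

Let $\mathcal B_x$ be the convex hull of the compact set of states $\rho$ with $e_x(\rho)\geq2\epsilon$.
Take $\omega'=\sum_sp(s)\rho_s$ with all $e_x(\rho_s)\geq2\epsilon$, and let $\theta$ be the trace distance between $\omega'$ and $\omega$.
This decomposition arises from measuring the purifying system of a purification of $\omega'$.
By Uhlmann's theorem and the Fuchs--van de Graaf inequalities, $\omega$ has a purification within $2\sqrt{2\theta}$ of that one in trace norm.
The same measurement then gives a decomposition $\omega=\sum_s\tilde p(s)\tilde\rho_s$ with $\sum_s\|p(s)\rho_s-\tilde p(s)\tilde\rho_s\|_1\leq2\sqrt{2\theta}$. Hence
\[
2\epsilon\leq\epsilon+2(L+1)\sqrt{2\theta},\qquad\text{that is,}\qquad\theta\geq2\gamma\ \text{ for }\ \gamma=\frac{\epsilon^2}{16(L+1)^2}.
\]
By the minimax theorem, there is an effect $T^\omega_x$ with $\tr(T^\omega_x(\rho-\omega))\geq2\gamma$ for all $\rho\in\mathcal B_x$. If $\mathcal B_x$ is empty, we take $T^\omega_x=0$.

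Apply Lemma~\ref{lem:reference} to these effects.
Except with probability $\gamma\leq\epsilon$, it yields an $\omega$ whose simulation has $e_x(\rho)<2\epsilon$ for all $x$.
Lemma~\ref{lem:rejection} with $\lceil2L\ln(1/\epsilon)\rceil$ further copies gives total error at most $4\epsilon$.
\end{proof}

\section{Conclusion}

For products of measurements from a fixed finite set, measuring first costs either one copy or exponentially many, and joint measurability decides which.
With an index register, the exponent is exactly $R(\M)$.
The separation needs neither entangled data nor states that lack short classical descriptions, and it survives any fixed depolarizing rate below one.

Three limits of these results should be kept in mind.
As in~\cite{gyurik}, success means sampling a many-outcome label correctly for the given test state, and we claim no separation for predicting expectation values.
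Our upper bounds count copies and not running time.
Lastly, for the class $\C_n^0$ without an index register we have shown that the exponent is positive whenever $\M$ is incompatible, but we have not determined its value.

\appendix

\section{Proof of Proposition~\ref{prop:rate}}
\label{app:rate}

\begin{proof}
(a) Two representations can be mixed by taking the disjoint union of their rescaled POVMs and keeping the weights.
So for fixed $\sigma$ the vectors $(\tr C_a\sigma)_a$ form a convex set, and the minimax theorem gives $R(\M)=\sup_{\sigma,\nu}R(\sigma,\nu)$.
Since $C_a\geq0$, mixing a fraction $\lambda$ of $\id/d$ into $\sigma$, and of the uniform distribution into $\nu$, leaves a value of at least $(1-\lambda)^2R(\sigma,\nu)$.
Hence regular pairs suffice.
Measuring a uniformly random member of $\M$, and recording which one, gives a representation with $C_a=(\log k)\,\id$.

(b) If all $w_a(u)=1$, then $C_a=0$.
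The protocol reads the index, if there is one, and measures $\{G_u\}$ on every site. Given $x$, it draws $z_j$ from $w_{x_j}(u_j,\cdot)$.

Conversely, suppose that $R(\sigma,\nu)=0$ for a regular pair.
Then there is a sequence of representations with $\tr(C_a\sigma)\to0$ for every $a$.
Pinsker's inequality and the full rank of $\sigma$ give $\sum_u|w_a(u)-1|\tr G_u\to0$.
Normalize each $w_a(u,\cdot)$ to a probability distribution, choosing any distribution if it vanishes.
This gives jointly measurable families $\{J^a_z\}$ with
\[
\sum_z\|J^a_z-E^a_z\|_1\leq\sum_u|w_a(u)-1|\tr G_u\to0 .
\]
The jointly measurable families are the marginals of the POVMs with outcomes in $\mathcal Z^k$, so they form a compact set. Hence $\M$ is jointly measurable.

(c) Take any representation and discard the zero effects.
If $w_a(u,z)>0$, then $G_u$ is proportional to the rank-one operator $E^a_z$.
The sets $U_a=\{u:w_a(u)>0\}$ are therefore disjoint.
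Put $Q(u)=\tr(G_u)/d$. At $\sigma=\id/d$, the quantity $\tr(C_a\sigma)$ is the relative entropy with respect to $Q$ of a distribution supported on $U_a$, so it is at least $-\log Q(U_a)$.
By Jensen's inequality, the average of this over $a$ is at least $\log k$. The matching upper bound is in (a).

(d) Let $q=(1+\sqrt{2\eta^2-1})/2$, so that $q^2+(1-q)^2=\eta^2$.
Let $u$ consist of two signs $e_1,e_2$ and a choice of $(q_1,q_2)$ as either $(q,1-q)$ or $(1-q,q)$. Put
\[
G_u=\frac18\Big(\id+\frac{e_1q_1Z+e_2q_2X}{\eta}\Big),\qquad w_a(u,z)=2q_a\,\mathbf 1[z=e_a].
\]
The $G_u$ are positive and sum to $\id$.
Direct summation shows that this is a representation with $C_1=C_2=(1-h_2(q))\,\id$. Hence $R(\M)\leq F(\eta)$.

For the lower bound, take any representation and write $G_u=g_u(\id+\alpha_uZ+\beta_uX+\gamma_uY)$, where $\alpha_u^2+\beta_u^2\leq1$.
Write $w_1(u)=2\bar w_uq_u$ and $w_2(u)=2\bar w_u(1-q_u)$ with $q_u\in[0,1]$.
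Both $g_u$ and $\lambda_u=g_u\bar w_u$ are probability distributions in $u$.
Put $\eta_u=\sqrt{q_u^2+(1-q_u)^2}$. By the Cauchy--Schwarz inequality,
\[
\eta=\frac14\sum_{z=\pm1}z\,\big(\tr(E^1_zZ)+\tr(E^2_zX)\big)\leq\sum_u\lambda_u\big(q_u|\alpha_u|+(1-q_u)|\beta_u|\big)\leq\sum_u\lambda_u\eta_u .
\]
At $\sigma=\id/2$ we have
\[
\frac12\sum_a\tr(C_a\sigma)=D(\lambda\|g)+\sum_u\lambda_u\big(1-h_2(q_u)\big)\geq\sum_u\lambda_uF(\eta_u).
\]
The expansion $F(\eta)=\frac1{\ln2}\sum_{j\geq1}\frac{(2\eta^2-1)^j}{2j(2j-1)}$ shows that $F$ is convex and increasing on $[1/\sqrt2,1]$.
The right-hand side is therefore at least $F(\eta)$.
\end{proof}

\section{Proof of Proposition~\ref{prop:hidden}}
\label{app:hidden}

\begin{proof}
In an example from $\D_{\mathrm{mix}}$ or $\D_{\mathrm{pure}}$, the index of the copy and the index in the label coincide with probability $1/N$.
When they differ, the corresponding values of $f$ are independent.
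Hence, for $a=x_j$, the joint state of site $j$ of the copy and the label entry $z_j$ is within trace distance $1/N$ of
\[
\frac12\sum_z\Phi(E^a_z)\otimes\proj z,\qquad\text{where }\Phi(A)=\tr(A\sigma)\,\sigma+\sum_sp(s)\tr(A\sigma_s)\,\sigma_s .
\]
Since the $\sigma_s$ span, $\tr(A\,\Phi(A))>0$ for every nonzero Hermitian $A$.
So $\Phi$ is injective, and the $k$ possible states are distinct.
An informationally complete measurement on site $j$ turns them into $k$ distinct distributions that do not depend on $n$.
By Hoeffding's inequality, $O(\log n)$ examples identify $x_j$ with probability at least $1-1/n^2$.
The same examples serve all sites, and a union bound completes the proof.
\end{proof}

\end{document}
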